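\documentclass[12pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\setlist{nosep}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{axiom}{Axiom}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\tot}[1]{\mathbf{1}^{\top}#1}

\begin{document}

\title{A Short Proof of the Aspiration-Weighted Luce Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{YeA} characterizes the Aspiration-Weighted Luce Model, on feasible sets with at least three alternatives, by controlled collinearity, a leverage line, and radial consistency. We give a short proof. We read the intercept of the choice rule from exposures whose feasible mass sits on one alternative. Each collinearity axiom then says that two vectors have equal cross products, and a single summation solves it. The proof needs no linear independence argument, case analysis, or functional equation. The representation holds at the feasible shares where the axioms are imposed, originally those strictly between zero and one. It can fail at shares zero and one, and holds there under continuity. The same summation gives the cross-menu theorem. Together with the bounded Cauchy equation, it also gives the December 2026 revision of the characterization, for proper menus and positive shares.
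\end{abstract}

\section{Introduction}

Why do restrictions on the direction in which choice moves determine an entire choice rule? In the Aspiration-Weighted Luce Model (AWLM) of \citet{YeA}, a decision maker (DM) mixes her own choice probabilities with those of an influencer, and conditions the mixture on her feasible set. The main theorem of that paper derives this rule from two collinearity conditions and a restriction on slopes, provided at least three alternatives are feasible. We show that the derivation takes two short calculations.

The original proof begins with the slope. It attaches a multiplier to each pair of exposures with a given feasible share, uses linear independence to equate the multipliers on a triangle, and extends the equality to all pairs. The intercept is then defined as a residual, so its nonnegativity needs a separate step. A further step selects positive coordinates of two intercepts in order to compare them.

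We begin with the intercept, because it can be observed. Its coordinate at $x$ is the probability of choosing $x$ when the influencer's feasible mass sits on some other alternative. To study a pair $x,y$, put that mass on a third alternative. Each collinearity axiom then takes the form
\[
f(x)g(y)=f(y)g(x),
\]
and summing over $y$ makes $f$ an explicit multiple of $g$. Used within a feasible share, this gives the affine form of the rule and a formula for its slope. Used across shares, it gives the common baseline. The intercept is nonnegative because its coordinates are probabilities, and we never divide by one of them.

One point about the statement must be made plain. In \citet{YeA}, controlled collinearity and the leverage line are imposed at shares strictly between zero and one, and the sufficiency proof covers those shares. Read as a claim about every exposure, the theorem is false at shares zero and one. We prove it for any nonempty set of attainable positive shares on which the axioms are imposed, including the original interval. We then obtain the formula at every exposure, either by continuity or by extending the axioms to the boundary.

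Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} fixes notation. Section~\ref{sec:char} proves the characterization: the whole per-menu argument consists of Lemmas~\ref{lem:sum} and~\ref{lem:level} and Theorem~\ref{thm:main}. Section~\ref{sec:transfer} applies the method to the different axioms of the revised paper \citep{YeB}. No proof relies on an outside result.

\section{Related Literature}\label{sec:lit}

\paragraph{Aspiration-Weighted Influence}
The model, the axioms, and the characterizations are due to \citet{YeA,YeB}; for influence between agents who share a menu, see \citet{CCM}. Exposures concentrated on a third alternative already appear in Steps~1 and~2 of the proof of Theorem~1 in \citet{YeA}, after the affine form has been established, and in Condition~C2 of \citet{YeB}. Our contribution is to use them to establish the affine form itself, and to finish each step by summation. The revision restricts its theorem to proper menus and positive shares, and notes that share zero requires a condition such as continuity. Its proof, as outlined in its Section~5.1, solves an additivity equation for each fixed allocation of infeasible exposure and then matches the resulting coefficients.

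\paragraph{Ratio Conditions and Dilatations}
Summing a cross-product identity over one alternative is the familiar way to pass from constant odds to the Luce or logit formula \citep{Luce,McFadden}. Lemma~\ref{lem:level} is a version, for the simplex, of the classical description of direction-preserving maps as dilatations \citep[Chapter~II]{Artin}.

\paragraph{Allocation and Prediction Rules}
The AWLM formula has the shape of a Dirichlet predictive rule. Johnson's characterization of such rules also proves linearity at a fixed total before comparing totals \citep{Zabell}. The reduction to Cauchy's equation in Section~\ref{sec:transfer} is standard for allocation problems with at least three components \citep{ANW,JMS}.

\section{The Model}\label{sec:model}

Let $\X$ be a finite set, and fix a feasible set $S\subseteq\X$ with $|S|\ge3$. An \emph{exposure} is a distribution $q\in\Delta(\X)$. Its restriction to $S$ is $q|_S$, and its \emph{feasible share} is $q_S=\sum_{x\in S}q(x)$. If $q_S>0$, its \emph{composition} is $q|_S/q_S$. We write $\delta_k$ for the point mass at $k$, and $\tot f=\sum_{x\in S}f(x)$ for $f\in\mathbb R^S$.

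Fix a nonempty set $L\subseteq(0,1]$ of shares, each attained by some exposure, and let $Q=\{q\in\Delta(\X):q_S\in L\}$. The case treated by \citet{YeA} is $S\ne\X$ and $L=(0,1)$. If $S=\X$, the only possibility is $L=\{1\}$.

A \emph{choice rule} assigns to each $q\in Q$ a distribution $p(\cdot\,;q)\in\Delta(S)$; we suppress $S$ from the notation. The rule has an \emph{AWLM representation} if, for some $\alpha\in(0,1)$ and $p_0\in\Delta(S)$,
\begin{equation}\label{eq:awlm}
p(\cdot\,;q)=\frac{(1-\alpha)p_0+\alpha\,q|_S}{(1-\alpha)+\alpha q_S}
=\frac{\kappa p_0+q|_S}{\kappa+q_S},
\qquad \kappa\equiv\frac{1-\alpha}{\alpha},
\end{equation}
for every $q\in Q$. As $\alpha$ ranges over $(0,1)$, $\kappa$ ranges over $(0,\infty)$. The baseline $p_0$ may have zero coordinates.

\section{Characterization}\label{sec:char}

We use one algebraic observation throughout.

\begin{lemma}[Summation]\label{lem:sum}
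Let $f,g\in\mathbb R^S$ with $\tot g\ne0$. If $f(x)g(y)=f(y)g(x)$ for all $x,y\in S$, then $f=(\tot f/\tot g)\,g$.
\end{lemma}

\begin{proof}
Sum over $y$.
\end{proof}

\subsection{Per-menu characterization}

The first axiom compares exposures with equal shares.

\begin{axiom}[Controlled Collinearity]\label{ax:1}
Let $q,q'\in Q$ have $q_S=q'_S$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{Intra-aspiration irrelevance.} If $q|_S=q'|_S$, then $p(\cdot\,;q)=p(\cdot\,;q')$.
\item \emph{Proportional response.} For all $x,y\in S$,
\begin{equation}\label{eq:prop}
\bigl[p(x;q)-p(x;q')\bigr]\bigl[q(y)-q'(y)\bigr]
=\bigl[p(y;q)-p(y;q')\bigr]\bigl[q(x)-q'(x)\bigr].
\end{equation}
\end{enumerate}
\end{axiom}

For each $\mu\in L$ and $k\in S$, fix an exposure $e^\mu_k$ whose restriction to $S$ is $\mu\delta_k$.

\begin{lemma}[Affine form at a fixed share]\label{lem:level}
Assume Axiom~\ref{ax:1}\textup{(ii)}. For each $\mu\in L$ there are unique $a_\mu\in\mathbb R^S$ and $\lambda(\mu)\in\mathbb R$ such that
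\begin{equation}\label{eq:level}
p(\cdot\,;q)=a_\mu+\lambda(\mu)\,q|_S\qquad\text{whenever }q_S=\mu.
\end{equation}
Moreover, $a_\mu(x)=p(x;e^\mu_k)\ge0$ for all $k\ne x$.
\end{lemma}

\begin{proof}
For distinct $x,k,l\in S$, apply \eqref{eq:prop} to $e^\mu_k,e^\mu_l$ and the alternatives $x,k$. It reads $[p(x;e^\mu_k)-p(x;e^\mu_l)]\,\mu=0$. So $a_\mu(x)\equiv p(x;e^\mu_k)$ does not depend on the choice of $k\ne x$.

Now let $q_S=\mu$. Given $x,y\in S$, choose $k\in S\setminus\{x,y\}$ and apply \eqref{eq:prop} to $q,e^\mu_k$:
\[
\bigl[p(x;q)-a_\mu(x)\bigr]\,q(y)=\bigl[p(y;q)-a_\mu(y)\bigr]\,q(x).
\]
Lemma~\ref{lem:sum} gives \eqref{eq:level} with $\lambda(\mu)=(1-\tot a_\mu)/\mu$. For uniqueness, evaluating \eqref{eq:level} at the exposures $e^\mu_k$ determines $a_\mu$, and summing it over $S$ then determines $\lambda(\mu)$.
\end{proof}

Thus $\lambda(\mu)$ and $a_\mu$ are the multiplier $\lambda(S,\mu)$ and the level intercept $a(S,\mu)$ of \citet{YeA}. The second axiom compares different shares.

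\begin{axiom}[Leverage Line and Radial Consistency]\label{ax:2}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{Leverage line.} For all $\mu,\nu\in L$, the multipliers are nonzero and satisfy
\[
\frac1{\lambda(\mu)}-\frac1{\lambda(\nu)}=\mu-\nu,
\qquad \frac1{\lambda(\mu)}>\mu.
\]
\item \emph{Radial consistency.} If $q,q'\in Q$ have the same composition $v$, then for all $x,y\in S$,
\begin{equation}\label{eq:radial}
\bigl[p(x;q)-v(x)\bigr]\bigl[p(y;q')-v(y)\bigr]
=\bigl[p(y;q)-v(y)\bigr]\bigl[p(x;q')-v(x)\bigr].
\end{equation}
\end{enumerate}
\end{axiom}

\begin{theorem}[Per-menu characterization]\label{thm:main}
Let $|S|\ge3$. A choice rule on $Q=\{q:q_S\in L\}$ has an AWLM representation if and only if it satisfies Axioms~\ref{ax:1} and~\ref{ax:2}. The parameters are unique: for every $\mu\in L$,
\begin{equation}\label{eq:recover}
\kappa=\frac1{\lambda(\mu)}-\mu,\qquad
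\alpha=\frac1{1+\kappa},\qquad
p_0=\frac{a_\mu}{\tot a_\mu}.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{($\Rightarrow$)} Formula \eqref{eq:awlm} has the form \eqref{eq:level}, with $\lambda(\mu)=1/(\kappa+\mu)$ and $a_\mu=\kappa p_0/(\kappa+\mu)$. This gives Axiom~\ref{ax:1}, the leverage line, and \eqref{eq:recover}. If $q|_S=q_S\,v$, then
\begin{equation}\label{eq:ray}
p(\cdot\,;q)-v=\frac{\kappa}{\kappa+q_S}\,(p_0-v),
\end{equation}
which gives radial consistency.

\medskip
\textbf{($\Leftarrow$)} The leverage line says that $\lambda(\mu)=1/(\kappa+\mu)$ for a constant $\kappa>0$. Summing \eqref{eq:level} over $S$ then gives $\tot a_\mu=\kappa/(\kappa+\mu)>0$.

Given $\mu,\nu\in L$ and $x,y\in S$, choose $k\in S\setminus\{x,y\}$. The exposures $e^\mu_k$ and $e^\nu_k$ both have composition $\delta_k$, so \eqref{eq:radial} reads
\[
a_\mu(x)\,a_\nu(y)=a_\mu(y)\,a_\nu(x).
\]
By Lemma~\ref{lem:sum}, $p_0\equiv a_\mu/\tot a_\mu\in\Delta(S)$ does not depend on $\mu$. Hence $a_\mu=\kappa p_0/(\kappa+\mu)$, and \eqref{eq:level} is \eqref{eq:awlm}.
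\end{proof}

\begin{remark}
The sufficiency proof never uses Axiom~\ref{ax:1}(i). By Lemma~\ref{lem:level}, that part follows from Axiom~\ref{ax:1}(ii).
\end{remark}

\subsection{Boundary shares}

Suppose $S\ne\X$. \citet{YeA} imposes Axioms~\ref{ax:1} and~\ref{ax:2}(i) at shares in $(0,1)$, and Axiom~\ref{ax:2}(ii) at shares in $(0,1]$. Call these the \emph{original axioms}. By Theorem~\ref{thm:main}, they give \eqref{eq:awlm} whenever $0<q_S<1$.

They give no more than that. Start from \eqref{eq:awlm} with $p_0$ uniform, and fix $k\in S$. Redefine $p(\cdot\,;q)$ to be $\delta_k$ when $q_S=0$, and $q|_S$ when $q_S=1$. The original axioms do not involve share zero. They involve share one only in \eqref{eq:radial}, where both sides now vanish, so they still hold. The interior shares determine $(\alpha,p_0)$, and with these parameters \eqref{eq:awlm} fails at share zero and at $q=\delta_k$. The next result gives two repairs.

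\begin{proposition}[Representation at every exposure]\label{prop:boundary}
Let $S\ne\X$ and $|S|\ge3$. For a rule defined on all of $\Delta(\X)$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For some $(\alpha,p_0)\in(0,1)\times\Delta(S)$, formula \eqref{eq:awlm} holds at every exposure.
\item The original axioms hold, and the rule is continuous at exposures with share zero or one.
\item Axioms~\ref{ax:1} and~\ref{ax:2} hold with $L=(0,1]$, and \eqref{eq:radial} also holds when an exposure with share zero is counted as having every composition.
\end{enumerate}
\end{proposition}

\begin{proof}
Formula \eqref{eq:awlm} is continuous in $q$, and \eqref{eq:ray} remains valid at $q_S=0$. With Theorem~\ref{thm:main}, this shows that (a) implies (b) and (c). Exposures with $0<q_S<1$ are dense in $\Delta(\X)$, so (b) implies (a).

Under (c), Theorem~\ref{thm:main} covers all positive shares. Let $q_S=0$. Applying \eqref{eq:radial} to $q$ and $e^1_k$, with $k\notin\{x,y\}$, gives $p(x;q)a_1(y)=p(y;q)a_1(x)$. By Lemma~\ref{lem:sum}, $p(\cdot\,;q)=a_1/\tot a_1=p_0$, as \eqref{eq:awlm} requires.
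\end{proof}

If $S=\X$, every exposure has share one and the original axioms restrict nothing. Theorem~\ref{thm:main} covers this menu with $L=\{1\}$.

\subsection{Cross-menu characterization}

Let $\mathcal S$ be a nonempty family of menus, each with at least three alternatives and with its own set $L$ of shares. Following \citet{YeB}, assume that every three alternatives of $\X$ lie in a common member of $\mathcal S$. This holds for the family of all menus with at least three alternatives, which is the one in Theorem~2 of \citet{YeA}. If $|\X|\ge4$, it also holds for the family of all proper such menus.

Baselines $\{p_0^S\}_{S\in\mathcal S}$ are \emph{Luce-consistent} if they are strictly positive and the ratio $p_0^S(x)/p_0^S(y)$ is the same in all menus containing $x$ and $y$.

\begin{theorem}[Global characterization]\label{thm:global}
For such a family $\mathcal S$, the following are equivalent.
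\begin{enumerate}[label=\textup{(\alph*)}]
\item There are $\alpha\in(0,1)$ and $u:\X\to\mathbb R_{++}$ such that the rule on each $S\in\mathcal S$ satisfies \eqref{eq:awlm} on its domain, with baseline $u|_S/\sum_{y\in S}u(y)$.
\item The rule on each $S\in\mathcal S$ satisfies Axioms~\ref{ax:1} and~\ref{ax:2}, the recovered influence parameters are equal, and the recovered baselines are Luce-consistent.
\end{enumerate}
The parameter $\alpha$ is unique and $u$ is unique up to scale. The formula therefore extends in only one way to all nonempty menus.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} shows that (a) implies (b). Assume (b), let $r(x,y)$ be the common baseline ratio, and fix $o\in\X$. Put $u(x)\equiv r(x,o)$. Computing in a menu that contains $x,y,o$ gives $r(x,y)=u(x)/u(y)$. Hence $p_0^S(x)u(y)=p_0^S(y)u(x)$ on each $S\in\mathcal S$, and Lemma~\ref{lem:sum} gives (a). Theorem~\ref{thm:main} determines $\alpha$ and $r$, and $r$ determines $u$ up to scale.
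\end{proof}

\section{Transfer Axioms}\label{sec:transfer}

Theorem~5.1 of \citet{YeB} characterizes the same formula by different axioms. We give a direct proof of that theorem too. Let $S\ne\X$ and $L=(0,1]$. A \emph{transfer from $j$ to $k\ne j$} replaces $q\in Q$ by $q'=q+t(\delta_k-\delta_j)$, where $0<t\le q(j)$.

\begin{axiom}[Exposure Reallocation Independence]\label{ax:3}
For each $x\in S$, a transfer between two members of $S\setminus\{x\}$ satisfies $p(x;q')=p(x;q)$.
\end{axiom}

\begin{axiom}[Relative Choice Independence]\label{ax:4}
For distinct $x,y,k\in S$, a transfer from an infeasible alternative to $k$ satisfies $p(x;q')p(y;q)=p(y;q')p(x;q)$.
\end{axiom}

\begin{axiom}[Partial Responsiveness to Exposure]\label{ax:5}
At some $q$ with $q_S=1$, some transfer of size $t$ from $j\in S$ to $k\in S$ satisfies $0<p(k;q')-p(k;q)<t$.
\end{axiom}

\begin{theorem}[Characterization by transfers]\label{thm:transfer}
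Let $S\ne\X$ and $|S|\ge3$. A choice rule on $\{q:q_S>0\}$ has an AWLM representation if and only if it satisfies Axioms~\ref{ax:3}--\ref{ax:5}, and the parameters are unique. For sufficiency, Axiom~\ref{ax:3} is needed only at share one.
\end{theorem}

\begin{proof}
\textbf{($\Rightarrow$)} In \eqref{eq:awlm}, the transfers of Axiom~\ref{ax:3} change neither the numerator at $x$ nor the denominator. Those of Axiom~\ref{ax:4} do not change the numerators at $x$ and $y$. The difference in Axiom~\ref{ax:5} equals $\alpha t$. Uniqueness follows from Theorem~\ref{thm:main}.

\medskip
\textbf{($\Leftarrow$)} \emph{Step 1: Share one.} Let $q_S=1$. Finitely many transfers move all the mass of $S\setminus\{x\}$ to one fixed alternative. By Axiom~\ref{ax:3}, $p(x;q)$ therefore depends only on $q(x)$. Write $p(x;q)=a(x)+g_x(q(x))$ with $g_x(0)=0$, so that $a(x)\ge0$ and $|g_x|\le1$.

For distinct $x,y,k\in S$, compare the exposures with masses $(s+t,\,0,\,1-s-t)$ and $(s,\,t,\,1-s-t)$ on $(x,y,k)$. Choice probabilities sum to one under both, so
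\[
g_x(s+t)=g_x(s)+g_y(t)\qquad(s,t\ge0,\ s+t\le1).
\]
Taking $s=0$ shows that all the $g_x$ equal one additive function $g$. Put $\alpha\equiv g(1)$ and $h(t)\equiv g(t)-\alpha t$. Then $h$ is bounded and additive, with $h(1)=0$. Thus $h(t)=h(2t)/2$ for $t\le1/2$, and $h(t)=-h(1-t)=-h(2-2t)/2$ for $t\ge1/2$. It follows that $\sup|h|\le\frac12\sup|h|$, so $h=0$.

Hence $p(\cdot\,;q)=a+\alpha\,q|_S$ at share one, and $\tot a=1-\alpha$. Axiom~\ref{ax:5} gives $0<\alpha<1$, so $p_0\equiv a/(1-\alpha)\in\Delta(S)$.

\medskip
\noindent\emph{Step 2: All positive shares.} Put $M_q\equiv(1-\alpha)p_0+\alpha\,q|_S$. We show that $p(\cdot\,;q)=M_q/\tot M_q$, by induction on the number of infeasible alternatives in the support of $q$. Step~1 is the case in which there are none.

Otherwise, take $z\notin S$ with $q(z)>0$. Given distinct $x,y\in S$, choose $k\in S\setminus\{x,y\}$ and obtain $q'$ by transferring all the mass of $z$ to $k$. By induction, $p(\cdot\,;q')$ is a positive multiple of $M_{q'}$, which agrees with $M_q$ at $x$ and $y$. Axiom~\ref{ax:4} therefore reads
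\[
p(x;q)\,M_q(y)=p(y;q)\,M_q(x),
\]
and Lemma~\ref{lem:sum} completes the induction.
\end{proof}

\begin{remark}
Step~1 is the classical argument for allocation rules \citep{ANW,JMS}. Step~2 removes the need to derive affine forms at other shares and match their coefficients. This comparison is with the outline in Section~5.1 of \citet{YeB}; we have not compared against the full proof in its Appendix~A.2.
\end{remark}

\section{Conclusion}

With at least three feasible alternatives, every pair leaves a third on which the influencer's feasible mass can be placed. At those exposures, choice within the pair reveals the intercept of the rule. Proportional response and radial consistency then each reduce to one summation, and the leverage line supplies the remaining constant. This yields the AWLM representation at every share on which the axioms are imposed.

\begin{thebibliography}{99}

\bibitem[Acz\'el et~al.(1984)]{ANW}
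Acz\'el, J., C.~T. Ng, and C. Wagner (1984).
Aggregation theorems for allocation problems.
\emph{SIAM Journal on Algebraic and Discrete Methods} 5(1), 1--8.

\bibitem[Artin(1957)]{Artin}
Artin, E. (1957).
\emph{Geometric Algebra}. New York: Interscience.

\bibitem[Chambers et~al.(2023)]{CCM}
Chambers, C.~P., T. Cuhadaroglu, and Y. Masatlioglu (2023).
Behavioral influence.
\emph{Journal of the European Economic Association} 21(1).

\bibitem[Ju et~al.(2007)]{JMS}
Ju, B.-G., E. Miyagawa, and T. Sakai (2007).
Non-manipulable division rules in claim problems and generalizations.
\emph{Journal of Economic Theory} 132(1), 1--26.

\bibitem[Luce(1959)]{Luce}
Luce, R.~D. (1959).
\emph{Individual Choice Behavior: A Theoretical Analysis}. New York: Wiley.

\bibitem[McFadden(1974)]{McFadden}
McFadden, D. (1974).
Conditional logit analysis of qualitative choice behavior.
In P. Zarembka (ed.), \emph{Frontiers in Econometrics}, 105--142. New York: Academic Press.

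\bibitem[Ye(2026a)]{YeA}
Ye, S. (2026a).
Aspiration-weighted influence. arXiv:2602.05291, version of February 2026.

\bibitem[Ye(2026b)]{YeB}
Ye, S. (2026b).
Aspiration-weighted influence. arXiv:2602.05291, revision dated December 2026.

\bibitem[Zabell(1982)]{Zabell}
Zabell, S.~L. (1982).
W.~E. Johnson's ``sufficientness'' postulate.
\emph{Annals of Statistics} 10(4).

\end{thebibliography}

\end{document}
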